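# Polyak–Łojasiewicz liftings of non-convex composite optimization problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The constrained proximal Polyak–Łojasiewicz (CP-PL) inequality yields linear convergence without convexity, but little is known about which problems can satisfy it. We settle this question up to the addition of variables. A composite problem extends to a CP-PL problem without false minimizers if and only if it has quadratic growth and its solution set admits a continuous projection that is optimal within a constant factor. Its local minima and saddle points play no role. In dimension $d$ it suffices to add $2d+2$ variables, leaving the regularizer and the constraints unchanged. We also determine exactly the compact solution sets of CP-PL problems in the plane. They include fractals, so the CP-PL inequality is not a form of hidden convexity. For quadratic programs over polytopes, a CP-PL extension exists exactly when the solution set is contractible, and this is undecidable.

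**KEYWORDS** Non-convex composite optimization; Polyak–Łojasiewicz inequality; quadratic growth; overparametrization; hidden convexity

**MATHEMATICS SUBJECT CLASSIFICATION** 90C26; 49J52; 54C15

## 1. Introduction

We are concerned with the composite problem

$$\min_{x\in\mathcal X} P(x)=F(x)+h(x), \tag{1}$$

where $\mathcal X\subseteq\mathbb R^d$ is closed and convex, $h$ is convex, and $F$ is smooth but need not be convex. In learning applications $F$ is an average of many losses and $h$ is a regularizer.

For $h=0$ and $\mathcal X=\mathbb R^d$, Polyak [16] showed that gradient descent converges linearly if

$$\tfrac12\|\nabla F(x)\|^2\ge\mu\,(F(x)-\min F). \tag{2}$$

Karimi *et al.* [7] gave a proximal form of this Polyak–Łojasiewicz (PL) inequality. Wang, Wang and Yuan [23] extended it to constraints under the name CP-PL, and used it to obtain a linear rate for stochastic proximal quasi-Newton methods. The reach of such theorems depends on a question that they leave open: how far from convex can a CP-PL problem be?

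For convex problems the inequality is equivalent to quadratic growth [1,7]. The usual non-convex examples are nonlinear least squares with a surjective Jacobian [10] and problems that become convex after a change of variables [4]. In the unconstrained case, extra smoothness allows little else. The minimizers of a $C^2$ PL function form a manifold [18]. Boumal, Criscitiello and Rebjock [2] recently proved that every $C^\infty$ PL function on $\mathbb R^d$ is a nonlinear least squares function, and characterized its possible solution sets. Their work is the closest to ours.

This rigidity fails for composite problems, and even for functions with merely Lipschitz gradients, whose solution set can be a cross [18]. For these classes necessary conditions such as connectedness are known [22], but we know of no characterization. At the other extreme, every closed set minimizes a non-smooth PL function, namely its squared distance [5]. That function is in general not of the form (1).

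A common motivation for the PL inequality is that overparametrization improves the landscape [10]. Added variables can indeed remove all bad local minima [9], although this may only move them to infinity [20], which the PL inequality forbids. We therefore ask which problems become CP-PL after variables are added.

**Contributions.** We prove the following.

(i) Problem (1) has a CP-PL lifting if and only if it has quadratic growth and its solution set is linearly locally contractible. Up to a linear factor, these sets are exactly the solution sets of CP-PL problems.

(ii) We give exact characterizations, without the linear factor, for compact planar sets and for polyhedra of sufficient codimension.

(iii) Some PL functions with Lipschitz gradient have no hidden convex lifting. For quadratic programs, existence of a CP-PL lifting is undecidable, and its best condition number has no computable bound in terms of $d$.

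These are structure theorems. The liftings are built from the solution set, so they do not by themselves solve (1).

**Organization.** Section 2 contains definitions and two lemmas. Section 3 states the characterization, and Section 4 presents the construction behind it. Section 5 treats polyhedral and planar sets, and Section 6 concludes. The proofs are in the appendices.

**Notation.** The norm is Euclidean, $B(x,t)$ is a closed ball, and $\delta_S(x)$ is the distance from $x$ to $S$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that does not depend on the point, and $a\asymp b$ if also $b\lesssim a$. The pointwise Lipschitz constant of $T$ at $x$ is $\limsup_{y\to x}\|T(y)-T(x)\|/\|y-x\|$. If it is at most $\Lambda$ everywhere on $\mathbb R^d$, then $T$ is $\Lambda$-Lipschitz.

## 2. Preliminaries

Every problem below is assumed to satisfy the following.

**AS1** (a) $\nabla F$ is $L$-Lipschitz on $\mathcal X$, with $L>0$.
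(b) $h$ is proper, lower semi-continuous and convex, and $\mathcal X$ is closed and convex.
(c) The optimal value is finite and the solution set $S$ is non-empty.

Unlike [23], we do not require $F$ to be twice differentiable or bounded below. We normalize the optimal value to $0$ and put $P=+\infty$ outside $\mathcal X$. For $x\in\operatorname{dom}P$ let

$$m_\alpha(y)=\langle\nabla F(x),y-x\rangle+\tfrac\alpha2\|y-x\|^2+h(y)-h(x),\qquad \mathcal D(x)=-2L\min_{y\in\mathcal X}m_L(y).$$

In the notation of [23], $\mathcal D(x)=\mathcal D_h^{\mathcal X}(x,\nabla F(x),\mathbb I_d,L)$.

**Definition 2.1:** Problem (1) is *CP-PL* with condition number $\kappa=L/\mu\ge1$ if $\frac12\mathcal D\ge\mu P$ on $\operatorname{dom}P$. It has *quadratic growth* if $P\ge\gamma\delta_S^2$ for some $\gamma>0$.

We use the Moreau envelope

$$M(v)=\min_y\{P(y)+L\|y-v\|^2\} \tag{3}$$

and denote the minimizer by $p(v)$.

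**Lemma 2.1:** *(a) The map $p$ is $2$-Lipschitz, and $\nabla M(v)=2L(v-p(v))$.*

*(b) On $\operatorname{dom}P$ we have $\mathcal D/(6L)\le P-M\le\mathcal D/(2L)$.*

*(c) If $L\,P(x)\le\sigma\|\xi\|^2$ for all $x$ and all subgradients $\xi\in\partial P(x)$, then (1) is CP-PL with $\kappa=8\sigma+3$.*

Next we introduce three properties of sets.

**Definition 2.2:** Let $S\subseteq\mathbb R^d$ be closed and non-empty.

(a) A *$C$-quasi-projection*, $C\ge1$, is a continuous map $r:\mathbb R^d\to S$ with $\|r(x)-x\|\le C\delta_S(x)$.

(b) $S$ is *linearly locally contractible* (LLC) if, for some $K\ge1$, every set $S\cap B(s,t)$ with $s\in S$ and $t>0$ can be contracted to a point within $S\cap B(s,Kt)$.

(c) A *$\Lambda$-halving map* is a $\Lambda$-Lipschitz map $T:\mathbb R^d\to\mathbb R^d$ that fixes $S$ pointwise and satisfies $\delta_S(T(x))\le\frac12\delta_S(x)$.

Convex sets have a quasi-projection with $C=1$. The union of two externally tangent discs is contractible but not LLC.

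**Lemma 2.2:** *$S$ has a quasi-projection if and only if it is LLC, and if and only if it has a halving map. Given a $C$-quasi-projection, $\Lambda$ can be bounded in terms of $C$ and $d$.*

The first equivalence is standard in quantitative topology (cf. [19]). The second matters because a quasi-projection comes with no prescribed modulus of continuity.

## 3. A characterization of problems with CP-PL liftings

In this section we state the main results.

**Definition 3.1:** A *lifting* of (1) is a problem of the same form on $\mathbb R^d\times\mathbb R^k$, with objective $\tilde P$, such that:

- $\tilde P(x,0)=P(x)$ for all $x$;
- $\min\tilde P=0$;
- every minimizer $(x,w)$ of $\tilde P$ has $x\in S$.

Thus a lifting contains the original problem, and solving it solves the original problem.

**Theorem 3.1:** *Under AS1 the following are equivalent.*

*(a) Problem (1) has a CP-PL lifting.*

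*(b) Problem (1) has quadratic growth and $S$ has a quasi-projection.*

*(c) Problem (1) has quadratic growth and $S$ is LLC.*

*(d) Problem (1) has a CP-PL lifting of the form*

$$\min_{x\in\mathcal X,\ w\in\mathbb R^k}\tilde F(x,w)+h(x) \tag{4}$$

*with $k=2d+2$, whose solution set is $S\times E$ for a line $E$ through the origin.*

The equivalence has a quantitative form that does not involve the dimension.

**Theorem 3.2:** *(a) Suppose that (1) has a CP-PL lifting with smoothness constant $\tilde L$ and condition number $\kappa$. Then $P\ge\tilde L\delta_S^2/(36\kappa^2)$, and $S$ has a $6\kappa$-quasi-projection and a $2^{\lceil6\kappa\log(12\kappa)\rceil}$-halving map.*

*(b) Suppose that $P\ge\gamma\delta_S^2$ and that $S$ has a $\Lambda$-halving map. Then Theorem 3.1(d) holds with a condition number that depends only on $\Lambda$ and $L/\gamma$.*

**Corollary 3.1 (Solution sets):** *A non-empty closed set $S\subseteq\mathbb R^d$ is LLC if and only if $S\times E$ is the solution set of a CP-PL problem for some subspace $E$ of some $\mathbb R^k$. One can take $k=d+1$, $\dim E=1$, no regularizer and no constraint.*

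A function $f$ with $L$-Lipschitz gradient splits as $F=-\frac L2\|\cdot\|^2$ plus the convex function $h=f-F$. By Lemma 2.1(c), this splitting preserves the CP-PL property. Hence all these solution sets occur in (1) even with a quadratic $F$.

## 4. A multiscale clock

The main difficulty is Theorem 3.2(b). A halving map gives an iteration that converges to $S$, but the function $\delta_S^2$ that it decreases may have critical points at all scales. To remove them we replace the iteration by an autonomous flow.

**Definition 4.1:** A non-empty closed set $Z\subseteq\mathbb R^m$ is *attracting* if there are a Lipschitz vector field $Y$ vanishing on $Z$ and a time $\tau>0$ such that the flow $\varphi_s$ of $Y$ satisfies $\delta_Z(\varphi_\tau(z))\le\frac12\delta_Z(z)$ for all $z$.

Following Branicky [3], we simulate the iteration with two registers that a clock updates in turn. Here the clock must come to rest on $S$, so it needs a period proportional to the current error. We use a separate clock for each scale and synchronize neighbouring scales. The use of an extra line has a topological antecedent in Miller's construction of mapping cylinder neighbourhoods [13].

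Given a $\Lambda$-halving map, set

$$G=2\Lambda+3,\qquad b=\lceil2G^2\rceil+1,\qquad \varepsilon=\frac1{4Gb^2},\qquad \beta=8b^3\log\frac1\varepsilon .$$

One application of the halving map moves $x$ by at most $(1+\Lambda)\delta_S(x)$. So a suitable iterate $T$ is Lipschitz and satisfies

$$\delta_S(T(x))\le\varepsilon\delta_S(x),\qquad \|T(x)-x\|\le(G-1)\delta_S(x). \tag{5}$$

For $j\in\mathbb Z$ define

$$u(\rho,\theta)=\sin(2\pi\theta/b^j)\quad\text{if } 2b^j\le\rho\le b^{j+1},$$

and interpolate affinely in $\rho$ on each interval $[b^j,2b^j]$. Let $u_\pm=\max\{\pm u,0\}$. On $\mathbb R^d\times\mathbb R^d\times\mathbb R$, with $\rho=\delta_S(x)+\|y\|$, consider

$$\dot x=\beta u_+y,\qquad \dot y=-\beta u_+y+\beta u_-\,(T(x)-x-y),\qquad \dot\theta=\rho. \tag{6}$$

The right-hand side is set to zero where $\rho=0$. While $u<0$, the system *loads* the step $T(x)-x$ into $y$. While $u>0$, it *moves* $x$ by the stored step.

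**Lemma 4.1:** *The set $S\times\{0\}\times\mathbb R$ is attracting for (6), with $\tau=4b$ and a Lipschitz constant that depends only on $\Lambda$.*

The next lemma is a converse Lyapunov theorem (cf. [24]). Its proof uses the regularization of Lasry and Lions [8].

**Lemma 4.2:** *If $Z$ is attracting, there is a function $f$ with Lipschitz gradient such that*

$$f\asymp\delta_Z^2,\qquad \|\nabla f\|\gtrsim\delta_Z . \tag{7}$$

*In particular $f$ satisfies (2) and has solution set $Z$. All constants depend only on $\tau$ and the Lipschitz constant of $Y$.*

It remains to attach the original objective.

**Lemma 4.3:** *Let $P\ge\gamma\delta_S^2$, and let $E$ be a subspace of $\mathbb R^l$. Suppose that $f$ has a Lipschitz gradient and satisfies (7) with $Z=S\times E$. Then (1) has a CP-PL lifting (4) with $k=d+l+1$ and solution set $S\times\{0\}\times E\times\{0\}$. Its condition number depends only on $L/\gamma$ and the constants of $f$.*

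## 5. Polyhedral and planar solution sets

For two classes of sets the free variable $\theta$ is not needed.

### 5.1. Polyhedra and quadratic programs

**Theorem 5.1:** *Let $S\subset\mathbb R^d$ be a non-empty finite union of polytopes, and let $m\ge\max\{d+3,6\}$. Then $S\times\{0\}\subset\mathbb R^m$ is the solution set of a CP-PL problem if and only if $S$ is contractible.*

**Corollary 5.1 (Quadratic programs):** *(a) Let $F$ be quadratic, $h$ piecewise linear and $\mathcal X$ a polytope. Then (1) has a CP-PL lifting if and only if $S$ is contractible. The lifting can be chosen with solution set $S\times\{0\}$.*

*(b) Consider the problems $\min\{x^TAx:x\in\Delta\}$, where $A$ is the adjacency matrix of a graph on $d$ vertices and $\Delta$ is the probability simplex. No algorithm decides from $A$ whether a CP-PL lifting exists. Among the problems that have one, the best condition number is not bounded by any computable function of $d$.*

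### 5.2. The plane and hidden convexity

A set has *bounded turning* if, for some $K$, any two of its points $a,a'$ are joined within it by a path of diameter at most $K\|a-a'\|$.

**Theorem 5.2:** *A non-empty compact set $S\subset\mathbb R^2$ is the solution set of a CP-PL problem in $\mathbb R^2$ if and only if it has bounded turning and connected complement. The problem can be taken with $h=0$ and $\mathcal X=\mathbb R^2$.*

As in [4], a problem is *hidden convex* if $P=H\circ c$ on $\mathcal X$, where $H$ is convex and $c$ is a bijection onto a convex set with Lipschitz inverse.

**Corollary 5.2:** *There is a PL function on $\mathbb R^2$ with Lipschitz gradient whose solution set is the Koch arc. None of its liftings is hidden convex.*

## 6. Conclusion

For convex problems the CP-PL inequality amounts to quadratic growth. We have shown that for non-convex problems, up to lifting, it amounts to quadratic growth together with linear local contractibility of the solution set.

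We have not determined whether the line $E$ in Theorem 3.1 can always be replaced by $\{0\}$. This appears to require a scale-invariant version of Quinn's end theorem [17].

## Appendices

### Appendix 1. Proofs of lemmas in Section 2

**Proof of Lemma 2.1:** (a) The function $\Psi=P+L\|\cdot\|^2$ is $L$-strongly convex, so its conjugate has a $(1/L)$-Lipschitz gradient. The claims follow from $M(v)=L\|v\|^2-\Psi^*(2Lv)$ and $p(v)=\nabla\Psi^*(2Lv)$.

(b) For $y\in\mathcal X$, smoothness gives

$$P(x)+m_L(y)\le P(y)+L\|y-x\|^2\le P(x)+m_{3L}(y).$$

Convexity of $h$ gives $m_{3L}(x+\frac13(y-x))\le\frac13m_L(y)$. Minimize over $y$.

(c) Since $2L(x-p(x))\in\partial P(p(x))$, we have $M(x)\le(4\sigma+1)L\|x-p(x)\|^2$. Strong convexity in (3) gives $P(x)-M(x)\ge\frac L2\|x-p(x)\|^2$. Hence $P\le(8\sigma+3)(P-M)$, and (b) applies. ■

**Proof of Lemma 2.2:** If $T$ is a $\Lambda$-halving map, then $\|T^{j+1}(x)-T^j(x)\|\le(1+\Lambda)2^{-j}\delta_S(x)$. The iterates therefore converge locally uniformly to a quasi-projection. If $r$ is a $C$-quasi-projection, then $r((1-\lambda)x+\lambda s)$ contracts $S\cap B(s,t)$ within $S\cap B(s,(1+C)t)$. It remains to prove the two converses.

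*A Whitney cover.* Choose a maximal family of points $a_1,a_2,\ldots\notin S$ with $\|a_i-a_j\|\ge\frac15\max\{t_i,t_j\}$ for $i\ne j$, where $t_j=\delta_S(a_j)$. Let $s_j\in S$ be nearest to $a_j$. By maximality the balls $B(a_j,t_j/4)$ cover $\mathbb R^d\setminus S$. Call $j$ *active* at $x$ if $x\in B(a_j,t_j/2)$. In that case

$$\tfrac23\delta_S(x)\le t_j\le2\delta_S(x),\qquad \|x-s_j\|\le\tfrac32t_j. \tag{A1}$$

By comparing volumes, at most $N=16^d$ indices are active at a point, and the balls are locally finite outside $S$. Put

$$\phi_j(x)=\min\{1,(2-4\|x-a_j\|/t_j)_+\}.$$

*From LLC to a quasi-projection.* The weights $\phi_j/\sum_i\phi_i$ map $\mathbb R^d\setminus S$ continuously to the nerve of the sets $\{\phi_j>0\}$. Send vertex $j$ to $s_j$ and extend over the skeleta. By the LLC property, a boundary whose image has diameter $D$ can be filled in $S$ with diameter at most $2KD$. By (A1) and induction, a simplex whose vertices are active at $x$ is mapped into $B(x,c\,\delta_S(x))$, with $c=c(K,d)$. The composition, extended by the identity on $S$, is a quasi-projection.

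*From a quasi-projection to a halving map.* We first claim that for $R,\eta>0$ there is $\Lambda_0=\Lambda_0(d,C,R,\eta)\ge1$ with the following property. Every $S\ni0$ with a $C$-quasi-projection has a $\Lambda_0$-Lipschitz map $g$ on $\mathbb R^d$ such that

$$\delta_S(g(z))\le\eta,\qquad \|g(z)-z\|\le C\delta_S(z)+\eta\qquad(\|z\|\le R). \tag{A2}$$

By the Arzelà–Ascoli theorem, the distance functions of such sets have a finite $\eta/(2C)$-net $\delta_{S_1},\ldots,\delta_{S_n}$ in the supremum norm on $B(0,(1+C)R)$. Choose a $C$-quasi-projection onto each $S_i$, and a Lipschitz map $g_i$ within $\eta/2$ of it on $B(0,R)$. Then $g_i$ satisfies (A2) whenever $\delta_S$ is within $\eta/(2C)$ of $\delta_{S_i}$. There are finitely many $g_i$, which proves the claim.

Take $A=(C+2)^N$, $R=2A$ and $\eta=1/(4A)$. Applying the claim to $(S-s_j)/t_j$ gives $\Lambda_0$-Lipschitz maps $g_j$ that satisfy (A2) on $B(s_j,Rt_j)$, with $\eta t_j$ in place of $\eta$. For $x\notin S$ define

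$$z_0=x,\qquad z_j=z_{j-1}+\phi_j(x)\,(g_j(z_{j-1})-z_{j-1}).$$

Let $T(x)$ be the eventual value of this sequence, and let $T$ be the identity on $S$.

Put $e_j=\|z_j-x\|+\delta_S(x)$, so that $\delta_S(z_j)\le e_j$. An active step has $e_j\le(C+2)e_{j-1}$, so inductively $e_j\le A\delta_S(x)$. By (A1), this also keeps $z_{j-1}$ in $B(s_j,Rt_j)$ at each active step.

Some index has $\phi_j(x)=1$, and after that step $\delta_S(z_j)\le2\eta\delta_S(x)$. Each later active step multiplies this distance by at most $1+C$ and adds at most $2\eta\delta_S(x)$. Hence $\delta_S(T(x))\le2A\eta\,\delta_S(x)=\frac12\delta_S(x)$.

Finally, $\phi_j$ is $(4/t_j)$-Lipschitz, and $\|g_j(z_{j-1})-z_{j-1}\|\le\frac32At_j$ at an active step. There the pointwise Lipschitz constant $\lambda_j$ of $x\mapsto z_j$ satisfies $\lambda_j\le\Lambda_0\lambda_{j-1}+6A$. At $s\in S$ we have $\|T(x)-s\|\le A\|x-s\|$. So $T$ is $(\Lambda_0+6A)^N$-Lipschitz. ■

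### Appendix 2. Proofs of theorems and corollary in Section 3

**Proof of Theorem 3.2:** Part (b) follows by applying Lemmas 4.1, 4.2 and 4.3 in turn, with $l=d+1$.

Part (a) is a discrete form of Łojasiewicz's retraction argument [11]. Suppose first that (1) itself is CP-PL, and put $q=1/(3\kappa)$. Lemma 2.1(b) gives $M\le(1-q)P$. For $v_j=p^j(v)$ we have

$$P(v_{j+1})+L\|v_{j+1}-v_j\|^2=M(v_j).$$

Hence $M(v_j)\le(1-q)^jM(v)$. Since $1-\sqrt{1-q}\ge q/2$, the iterates converge to a point $r(v)$ with

$$\|v_j-r(v)\|\le6\kappa e^{-j/(6\kappa)}\sqrt{M(v)/L}. \tag{A3}$$

The convergence is locally uniform, so $r$ is continuous. Also $r(v)\in S$ by lower semi-continuity.

Now $M\le\min\{P,L\delta_S^2\}$. Taking $j=0$ in (A3) gives the growth bound and shows that $r$ is a $6\kappa$-quasi-projection. For $j=\lceil6\kappa\log(12\kappa)\rceil$, the map $T=p^j$ is a $2^j$-halving map.

In general, apply this to the lifting, obtaining $\tilde r$ and $\tilde T$ for its solution set $\tilde S$. Since $S\times\{0\}\subseteq\tilde S\subseteq S\times\mathbb R^k$, we have $\delta_{\tilde S}(x,0)=\delta_S(x)$ and $\delta_{\tilde S}(x,w)\ge\delta_S(x)$. So the growth bound restricts to $w=0$, and the $x$-components of $\tilde r(x,0)$ and $\tilde T(x,0)$ are the required maps. ■

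**Proof of Theorem 3.1:** Theorem 3.2(a) shows that (a) implies (b). By Lemma 2.2, (b) and (c) are equivalent and provide a halving map. Theorem 3.2(b) then gives (d), which implies (a). ■

**Proof of Corollary 3.1:** If $S$ is LLC, use Lemmas 2.2, 4.1 and 4.2. Conversely, Theorem 3.2(a) gives a quasi-projection $\tilde r$ onto $S\times E$. The $x$-component of $\tilde r(x,0)$ is a quasi-projection onto $S$. ■

### Appendix 3. Proofs of lemmas in Section 4

**Proof of Lemma 4.1:** Where $\rho>0$, the pointwise Lipschitz constant of $u$ is $O(b/\rho)$. The factors $y$ and $T(x)-x-y$ are Lipschitz and have norm at most $G\rho$. Hence the field (6) is Lipschitz. A trajectory that starts with $\rho>0$ keeps $\rho>0$, and $\theta$ increases along it.

Let $\rho_0$ be the value of $\rho$ at the start of a phase. During loading, $x$ is fixed and $y$ moves along the segment towards $T(x)-x$, so $\rho\le G\rho_0$ by (5). During a move, $x+y$ is fixed, and $\delta_S(x)$ gains at most what $\|y\|$ loses. So $\rho$ does not increase.

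Suppose that a loading phase reduces $\|T(x)-x-y\|$ by the factor $\varepsilon$, and that the following move reduces $\|y\|$ by the factor $\varepsilon$. After loading, $\delta_S(x+y)\le2\varepsilon G\rho_0$ and $\|y\|\le G\rho_0$. After the move,

$$\rho\le\delta_S(x+y)+2\|y\|\le4\varepsilon G\rho_0=\rho_0/b^2. \tag{A4}$$

*Claim 1. While $\rho$ stays in $[2b^{j-1},b^{j+1}]$, the clock $\theta$ advances by less than $\frac32b^j$.*

Otherwise $\theta$ crosses a whole window $|\theta-\theta_0|\le b^{j-1}/4$ with $\theta_0\in b^j\mathbb Z$. In this range of $\rho$, the value $u$ is a convex combination of

$$\sin\frac{2\pi(\theta-\theta_0)}{b^j}\quad\text{and}\quad\sin\frac{2\pi(\theta-\theta_0)}{b^{j-1}},$$

because $b$ is an integer. On the window, $u$ therefore has the sign of $\theta-\theta_0$, and $|u|\ge4|\theta-\theta_0|/b^j$. On each half of the window,

$$\int\beta|u|\,ds=\int\frac{\beta|u|}{\rho}\,d\theta\ge\frac{\beta}{8b^3}=\log\frac1\varepsilon .$$

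So (A4) applies and gives $\rho\le b^{j-1}$, a contradiction.

*Claim 2. Once $\rho\le2b^j$, we have $\rho<b^{j+1}$ at all later times.*

Otherwise there is a time interval on which $\rho$ goes from $2b^j$ to $b^{j+1}$ while staying between these values. On it $u=\sin(2\pi\theta/b^j)$, so by Claim 1 it meets at most two loading phases. Thus $\rho\le2G^2b^j<b^{j+1}$, a contradiction.

Now let $2b^{j-1}<\rho\le2b^j$ initially. As long as $\rho\ge2b^{j-1}$, we have $\dot\theta\ge2b^{j-1}$. By the two claims, $\rho$ reaches $2b^{j-1}$ within time $b$. Likewise it reaches $2b^{j-2}$ within a further time $b$, after which it stays below $b^{j-1}$. So $\rho$ is at least halved in time $2b$.

For $Z=S\times\{0\}\times\mathbb R$ we have $\delta_Z\le\rho\le\sqrt2\,\delta_Z$. Hence $\tau=4b$ suffices. ■

**Proof of Lemma 4.2:** Define

$$g(z)=\int_0^\tau\delta_Z(\varphi_s(z))^2\,ds .$$

For $|s|\le\tau$ the maps $\varphi_s$ are uniformly Lipschitz and fix $Z$. Hence $g\asymp\delta_Z^2$, and $\sqrt g$ is $\ell$-Lipschitz for some $\ell$. The derivative of $g$ at $z$ in the direction $Y(z)$ equals

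$$\delta_Z(\varphi_\tau(z))^2-\delta_Z(z)^2\le-\tfrac34\delta_Z(z)^2 .$$

Fix $z\notin Z$, and put $\delta=\delta_Z(z)$ and $e=Y(z)$. On $B(z,\eta\delta)$ with $\eta\le1$, the function $g$ is $4\ell^2\delta$-Lipschitz and $\|Y-e\|\lesssim\eta\delta$. So there is $\eta>0$, independent of $z$, such that

$$g(z'+te)\le g(z')-\tfrac12t\delta^2 \tag{A5}$$

for all $z'\in B(z,\eta\delta/2)$ and all small $t>0$.

With $\lambda=128\ell^2/\eta^2$, set

$$g_1(z)=\min_{a'}\{g(z+a')+\lambda\|a'\|^2\},\qquad f(z)=\max_a\{g_1(z+a)-2\lambda\|a\|^2\}.$$

The function $\lambda\|\cdot\|^2-g_1$ is convex, and $-f$ is the envelope (3) of $-g_1$ with $L=2\lambda$. The proof of Lemma 2.1(a) therefore shows that $\nabla f$ is Lipschitz.

From $g(z)\le2g(z+a')+2\ell^2\|a'\|^2$ we get $f\ge g_1\ge g/2$. From $g_1(z+a)\le2g(z)+2\ell^2\|a\|^2$ we get $f(z)\le2g(z)-\lambda\|a\|^2$ at an optimal $a$. Thus $f\asymp\delta_Z^2$. Optimal shifts at $z$ satisfy $\lambda\|a'\|^2\le g(z)$ and $\lambda\|a\|^2\le2g(z)$, so they have length at most $\eta\delta_Z(z)/8$.

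Let $a$ be optimal for $f(z+te)$, and let $a'$ be optimal for $g_1(z+a)$. For small $t$ we have $\|a+a'\|\le\eta\delta/2$, and (A5) gives

$$\begin{aligned}f(z+te)&\le g(z+a+a'+te)+\lambda\|a'\|^2-2\lambda\|a\|^2\\&\le g_1(z+a)-2\lambda\|a\|^2-\tfrac12t\delta^2\le f(z)-\tfrac12t\delta^2 .\end{aligned}$$

So $\langle\nabla f(z),e\rangle\le-\delta^2/2$. Since $\|e\|\lesssim\delta$, we obtain (7). ■

**Proof of Lemma 4.3:** Scale $P$ so that $L=1$. Then $\frac12\min\{\gamma,1\}\delta_S^2\le M\le\delta_S^2$. For $z=(v,y)\in\mathbb R^d\times\mathbb R^l$, the function

$$Q(z)=M(v)+\delta_E(y)^2$$

has a Lipschitz gradient and satisfies $Q\asymp\delta_Z^2$.

*Step 1: a PL lifting of $Q$.* Scale $f$ so that $f\le Q/2$, and put $\omega=\sqrt{Q-f}\asymp\delta_Z$. Outside $Z$, the gradient $\nabla\omega=\nabla(Q-f)/(2\omega)$ is bounded and has pointwise Lipschitz constant $\lesssim1/\omega$.

Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-3,3]$, with $\chi(0)=1$ and $|\chi'|\le\frac12$. Define

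$$\psi(z,t)=t-\omega(z)\,\chi(t/\omega(z)),\qquad \Phi(z,t)=f(z)+\psi(z,t)^2,$$

with $\psi=t$ where $\omega=0$. Then $\Phi(z,0)=Q(z)$.

Where $|t|>3\omega$, we have $\psi=t$. Where $|t|\le3\omega$ and $\omega>0$, we have $|\psi|\le4\omega$, and $\nabla\psi$ is bounded with pointwise Lipschitz constant $\lesssim1/\omega$. On $Z\times\{0\}$ the function $\psi^2$ vanishes to second order. Hence $\nabla\Phi$ is Lipschitz, and the zero set of $\Phi$ is $Z\times\{0\}$.

Outside that set $\partial_t\psi\ge\frac12$, so for a constant $c$,

$$|\partial_t\Phi|\ge|\psi|,\qquad \|\nabla_z\Phi\|\ge\|\nabla f\|-c|\psi| .$$

Together with (7), this gives $\Phi\lesssim\|\nabla\Phi\|^2$.

*Step 2: restoring $P$.* With the new variables $w=(a,y,t)\in\mathbb R^d\times\mathbb R^l\times\mathbb R$, define

$$\tilde F(x,w)=F(x)+\|a\|^2-M(x+a)+\Phi(x+a,y,t).$$

Its gradient is Lipschitz, and $\tilde F(x,0)=F(x)$. After the linear substitution $v=x+a$, the objective of (4) becomes $R(x,v)+\Phi(v,y,t)$, where

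$$R(x,v)=P(x)+\|x-v\|^2-M(v).$$

The function $R(\cdot,v)$ is $1$-strongly convex, with minimum $0$ at $p(v)$. Since $p$ fixes $S$, the solution set is as stated.

By Lemma 2.1(a), a subgradient in these coordinates has the form

$$\zeta=\big(\xi,\ \nabla_v\Phi+2(p(v)-x),\ \nabla_y\Phi,\ \partial_t\Phi\big),\qquad \xi\in\partial_xR(x,v).$$

Strong convexity gives $\|x-p(v)\|\le\|\xi\|$ and $R\le\frac12\|\xi\|^2$. Therefore $\|\nabla\Phi\|\le3\|\zeta\|$, and $R+\Phi\lesssim\|\zeta\|^2$. Undoing the substitution changes $\|\zeta\|$ by at most an absolute factor, and Lemma 2.1(c) completes the proof. ■

### Appendix 4. Proofs of theorems and corollaries in Section 5

**Proof of Theorem 5.1:** By Theorem 3.2(a), a CP-PL solution set is a retract of $\mathbb R^m$, hence contractible. Conversely, let $S\subset\mathbb R^m$ be a contractible polyhedron of codimension at least $3$. By Lemma 4.2 it suffices to show that $S$ is attracting.

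Triangulate a large cube finely, with $S$ as a full subcomplex in its interior. Let $t$ be the piecewise affine function that equals $0$ at the vertices in $S$ and $1$ at the others. Where $t(z)<1$, let $a(z)\in S$ be obtained by deleting the barycentric coordinates of the other vertices and renormalizing. On $\{t\le\frac34\}$ the field $Y_0(z)=a(z)-z$ is Lipschitz, and $t\asymp\delta_S$. Along its flow $a$ is constant and $\dot t=-t$.

A sufficiently fine mollification $\bar t$ of $t$ decreases strictly along $Y_0$ on $\{\frac14\le t\le\frac34\}$. So $N=\{\bar t\le\frac12\}$ is a compact smooth manifold with boundary. The flow shows that $N$ deformation retracts onto $S$, and that $N\setminus S\cong\partial N\times[0,\infty)$. Thus $N$ is contractible. By general position, removing $S$ preserves simple connectivity, so $\partial N$ is simply connected.

Let $B$ be a large ball centred at $0$, and let $W=B\setminus\operatorname{int}N$. Van Kampen's theorem shows that $W$ is simply connected, and excision gives $H_*(W,\partial N)=H_*(B,N)=0$. The h-cobordism theorem [14] states that a compact simply connected cobordism of dimension at least $6$, with simply connected ends and vanishing relative homology, is a product. So $W$ carries a smooth function without critical points that is minimal on $\partial N$ and maximal on $\partial B$.

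Using a partition of unity, we obtain a Lipschitz field that equals $Y_0$ on $N$, equals $-z$ outside $B$, and strictly decreases this function on $W$. Its trajectories cross $W$ in bounded time. Hence $\delta_S(\varphi_s(z))\lesssim e^{-s}\delta_S(z)$, and $S$ is attracting. ■

**Proof of Corollary 5.1:** (a) Split $\mathcal X$ into polytopes on which $h$ is affine. If a face of such a polytope contains a solution in its relative interior, the solutions in that face form an affine section of it. So $S$ is a finite union of polytopes.

Luo and Sturm [12] proved the following. If a quadratic $q$ has a non-empty zero set $\Pi_0$ in a polytope $\Pi$, then $\delta_{\Pi_0}^2\lesssim|q|$ on $\Pi$. On the pieces that contain no solution, $P$ is bounded away from zero. Hence (1) has quadratic growth.

If $S$ is contractible, the proof of Theorem 5.1 and Lemmas 4.2 and 4.3, with $E=\{0\}$, give the lifting. The converse follows from Theorem 3.1.

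(b) Here $S$ consists of the points of $\Delta$ whose support is an independent set. Every finite simplicial complex arises in this way after one barycentric subdivision. Contractibility of finite complexes is undecidable, by a result going back to Novikov (see [21]). With (a), this proves the first assertion.

Let $U=\{\delta_S<1/(4d)\}$. Normalizing $(x-\frac1{2d}\mathbf 1)_+$ maps $U$ into $S$, and on $S$ this map is homotopic to the identity along segments. Call a continuous map $\Delta\to U$ a *certificate* if it moves each point of $S$ by less than $1/(4d)$. A certificate makes the inclusion $S\subset U$ null-homotopic, so it implies that $S$ is contractible.

Suppose that the best condition number had a computable bound. By Theorem 3.2(a), each contractible $S$ would have a halving map with computably bounded $\Lambda$. An iterate of it fixes $S$, maps $\Delta$ into $\{\delta_S\le1/(8d)\}$, and has a computably bounded Lipschitz constant. Interpolating and rounding gives a piecewise affine certificate on a computable subdivision of $\Delta$, with vertex values in a computable finite grid. There are finitely many such maps, and each can be tested by quantifier elimination. This would decide contractibility, a contradiction. ■

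**Proof of Theorem 5.2:** Let $S$ be a CP-PL solution set, with quasi-projection $r$. The paths $r([a,a'])$ show that $S$ has bounded turning. Suppose that the complement had a bounded component $U$. The map equal to $r$ on $U$ and to the identity elsewhere would be continuous and would omit $U$, contradicting the no-retraction theorem.

Conversely, assume the two conditions. We may suppose that $S$ is not a point. Let $\psi$ map $\{|\zeta|>1\}$ conformally onto $\mathbb C\setminus S$, fixing $\infty$. Define $Y=0$ on $S$ and

$$Y(\psi(\zeta))=-(|\zeta|-1)\frac{\zeta}{|\zeta|}\psi'(\zeta).$$

Koebe's theorems give $\frac14\delta_S\le|Y|\le4\delta_S$ and $|\psi''/\psi'|\le4/(|\zeta|-1)$. Hence $Y$ is Lipschitz. Its trajectories run along the hyperbolic geodesics from $\infty$ to $S$.

A simply connected domain in the sphere whose complement has bounded turning is a John domain, and its hyperbolic geodesics to the centre are John curves [6,15]. In our case this says that the length $\ell(z)$ of the forward trajectory from $z$ satisfies $\ell(z)\le K'\delta_S(z)$ for a constant $K'$. For large $|z|$ this bound is immediate from $\psi(\zeta)\sim c\zeta$.

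Along the flow, $\dot\ell=-|Y|\le-\ell/(4K')$. Since $\delta_S\le\ell\le K'\delta_S$, the set $S$ is attracting, and Lemma 4.2 applies. ■

**Proof of Corollary 5.2:** The Koch arc has bounded turning and connected complement, so Theorem 5.2 provides the function. In a hidden convex lifting, any two minimizers would be joined by a rectifiable path of minimizers. Projecting to $\mathbb R^2$ would join two distinct points of the Koch arc by a rectifiable path within it. This is impossible, because every subarc has infinite length. ■
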